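# A short proof of asymptotic normality for local quasi-likelihood estimators in generalized varying-coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the asymptotic normality theorem of Zhao, Lin and Huang (2016) for local polynomial quasi-likelihood estimators of coefficient functions. One exact identity for the score turns the problem into a weighted least squares calculation, so neither a convexity lemma nor a preliminary consistency theorem is needed. The observations are independent and identically distributed, the quasi-likelihood is concave, and the usual smoothness and nondegeneracy conditions are imposed. Every polynomial degree and every bandwidth with $h\to0$ and $nh\to\infty$ is covered. The published statement needs correction: besides misprints, its moment condition is too weak, as a counterexample shows. We replace that condition by a tail condition which allows unbounded covariates and which, for bounded covariates, follows from a bounded conditional fourth moment of the response.

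**Keywords** Generalized varying-coefficient models · Local polynomial regression · Weighted quasi-likelihood · Asymptotic normality

**Mathematics Subject Classification** Primary 62G20; Secondary 62G08

## 1 Introduction

In the generalized linear models of Nelder and Wedderburn (1972), a known transform of the mean response is linear in the covariates. Wedderburn (1974) observed that fitting such a model requires only a relation between mean and variance. Hastie and Tibshirani (1993) allowed the coefficients to change with a further variable.

Let $Y$ be a response, $\mathbf X\in\mathbb R^p$ a covariate vector and $U$ a scalar index with density $f_U$. Write $\mu=E(Y\mid U,\mathbf X)$. The generalized varying-coefficient model is

$$
\eta=g(\mu)=\mathbf X^T\boldsymbol b(U),\tag{1}
$$

where the link $g$ is known and $\boldsymbol b=(b_1,\dots,b_p)^T$ consists of unknown smooth functions. Estimation uses a working variance function $V$. The variance is correctly specified if $\operatorname{Var}(Y\mid U,\mathbf X)=\sigma^2V(\mu)$.

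The large-sample theory of local polynomial fits in such models has a long history. For example, Fan et al. (1995) treated quasi-likelihood regression, and Cai et al. (2000) treated varying coefficients. Zhao et al. (2016) computed the local quasi-likelihood fit by iterative weighting, called it the NIWQL estimator, and stated its limit law for an arbitrary degree as their Theorem 1. These proofs expand the objective function to third order and apply a quadratic approximation lemma, which rests on the convexity lemma (Pollard 1991; Hjort and Pollard 1993). For time-varying parameters, Kristensen and Lee (2019) took a more direct route, with the noise term centred at the true parameter function. They first prove consistency and then expand the score twice.

In this paper we expand the score once and exactly, from the true predictor $\eta$ to the fitted predictor. The result is a system of weighted least squares normal equations. A single law of large numbers handles both its matrix and its bias term. The same equations give existence and consistency of the estimator in a few lines. The only limit theorem quoted is the Lindeberg–Feller theorem.

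The theorem of Zhao et al. (2016) is false under its printed hypotheses, so we prove it in corrected form. Apart from misprints and implicit assumptions, the one change is that a tail condition replaces their fourth-moment condition. The degree and the bandwidth range are not restricted, and the covariates need not be bounded.

Section 2 defines the estimator, and Sect. 3 states the conditions and the theorem. Section 4 examines the tail condition through examples. Section 5 compares the proof with earlier ones, and Sect. 6 concludes. The proof occupies the Appendix.

## 2 The estimation process

### 2.1 Local weighted quasi-likelihood

Let $(U_i,\mathbf X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(U,\mathbf X,Y)$. The link $g$ maps an open interval of means onto $\mathbb R$, and on that interval $g'\ne0$ and $V>0$. Define

$$
q_1(s,y)=\frac{y-g^{-1}(s)}{V\{g^{-1}(s)\}\,g'\{g^{-1}(s)\}},\qquad q_2(s,y)=\frac{\partial q_1(s,y)}{\partial s}.
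$$

Fix a point $u_0$ and a degree $m\ge0$. The target is the vector of Taylor coefficients

$$
\xi(u_0)=\left[\boldsymbol b(u_0)^T,\ \boldsymbol b'(u_0)^T,\ \dots,\ \boldsymbol b^{(m)}(u_0)^T/m!\right]^T .
$$

Put $P(t)=(1,t,\dots,t^m)^T$ and $\Gamma_i=P(U_i-u_0)\otimes\mathbf X_i$. For a kernel $K$ and a bandwidth $h$, let $K_h(\cdot)=K(\cdot/h)/h$. The local quasi-likelihood of a candidate $\zeta\in\mathbb R^{(m+1)p}$ is

$$
Q(\zeta)=\sum_{i=1}^nK_h(U_i-u_0)\int_{Y_i}^{g^{-1}(\Gamma_i^T\zeta)}\frac{Y_i-t}{V(t)}\,dt .\tag{2}
$$

Additive constants play no role, so a lower limit at which the integral diverges may be replaced by any fixed mean value.

### 2.2 The NIWQL estimator

The NIWQL iteration has current means $\mu_i=g^{-1}(\Gamma_i^T\zeta)$. It regresses $\Gamma_i^T\zeta+(Y_i-\mu_i)g'(\mu_i)$ on $\Gamma_i$ with weights $K_h(U_i-u_0)/\{V(\mu_i)g'(\mu_i)^2\}$. At a fixed point, its normal equations reduce to

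$$
\nabla Q(\zeta)=\sum_{i=1}^nK_h(U_i-u_0)\,q_1(\Gamma_i^T\zeta,Y_i)\,\Gamma_i=0.\tag{3}
$$

As in Zhao et al. (2016), the estimator $\hat\xi(u_0)$ is the solution of (3), and the numerical convergence of the iteration is not at issue. The first $p$ coordinates of $\hat\xi(u_0)$ form the estimator $\hat\beta(u_0)$ of $\boldsymbol b(u_0)$.

## 3 Asymptotic theory

Let $\rho=\{g'(\mu)^2V(\mu)\}^{-1}$. Both $q_1$ and $q_2$ are affine in $y$, and model (1) gives

$$
E\{q_1(\eta,Y)\mid U,\mathbf X\}=0,\qquad E\{q_2(\eta,Y)\mid U,\mathbf X\}=-\rho.\tag{4}
$$

Define

$$
\Pi(u)=E(\rho\,\mathbf X\mathbf X^T\mid U=u),\qquad \Lambda(u)=E\{q_1(\eta,Y)^2\,\mathbf X\mathbf X^T\mid U=u\}.
$$

If the variance is correctly specified, then $\Lambda=\sigma^2\Pi$.

The kernel moments are $\theta_j=\int t^jK(t)\,dt$ and $\nu_j=\int t^jK^2(t)\,dt$. Put $\Theta=(\theta_{j+k})_{0\le j,k\le m}$, $\Theta^*=(\nu_{j+k})_{0\le j,k\le m}$, $\boldsymbol\theta=(\theta_{m+1},\dots,\theta_{2m+1})^T$ and $H=\operatorname{diag}(1,h,\dots,h^m)\otimes\mathbf I_p$.

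Write $|\cdot|$ for the Euclidean norm of a vector or matrix. For $L\ge1$, set

$$
M_L=|\mathbf X|^2\Big\{q_1(\eta,Y)^2+\sup_{|s|\le|\mathbf X|/L}|q_2(\eta+s,Y)|\Big\},
$$

$$
\tau(L)=\sup_{|u-u_0|\le1/L}E\big\{M_L\,1(|\mathbf X|+|Y|>L)\mid U=u\big\}.
$$

The conditions are as follows.

**C1.** $K$ is a square-integrable probability density with bounded support.

**C2.** $f_U(u_0)>0$, and $\Pi(u_0)$ is positive definite.

**C3.** $\tau(L)\to0$ as $L\to\infty$.

**C4.** $f_U$, $\Pi$ and $\Lambda$ are continuous at $u_0$, $\boldsymbol b^{(m+1)}$ is continuous near $u_0$, and $V'$ and $g''$ are continuous.

**C5.** $q_2(s,y)<0$ for all real $s$ and all $y$ in the range of $Y$.

**C6.** $h\to0$ and $nh\to\infty$.

**Theorem 1** *Assume model (1) and **C1**–**C6**. With probability tending to one, (3) has exactly one solution $\hat\xi(u_0)$, and this solution maximizes (2). Moreover,*

$$
\sqrt{nh}\left\{H\big[\hat\xi(u_0)-\xi(u_0)\big]-h^{m+1}\,\Theta^{-1}\boldsymbol\theta\otimes\frac{\boldsymbol b^{(m+1)}(u_0)}{(m+1)!}+o_p(h^{m+1})\right\}\xrightarrow{D}N\big(0,\Delta^{-1}\boldsymbol B\Delta^{-1}\big),\tag{5}
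$$

*where $\Delta=f_U(u_0)\,\Theta\otimes\Pi(u_0)$ and $\boldsymbol B=f_U(u_0)\,\Theta^*\otimes\Lambda(u_0)$.*

*If $m=1$ and $K$ is symmetric, the covariance in (5) is $\operatorname{diag}(\nu_0,\nu_2/\theta_2^2)\otimes\Sigma$ with $\Sigma=f_U(u_0)^{-1}\Pi(u_0)^{-1}\Lambda(u_0)\Pi(u_0)^{-1}$, and*

$$
\sqrt{nh}\left\{\hat\beta(u_0)-\boldsymbol b(u_0)-\tfrac12\theta_2h^2\boldsymbol b''(u_0)+o_p(h^2)\right\}\xrightarrow{D}N(0,\nu_0\Sigma).\tag{6}
$$

**Remark 1** Displays (5) and (6) are (16) and (17) of Zhao et al. (2016), with the following misprints corrected.

- Their $\rho$ is the reciprocal of the quantity required by their own identity (15).
- Their $\Lambda$ is printed as a scalar, although it must be the matrix defined above.
- The product in the bias is a Kronecker product.
- In their (17), $\nu_1$ should be $\nu_0$, and $\Lambda/\Pi^2$ stands for $\Pi^{-1}\Lambda\Pi^{-1}$. The displayed $2p\times2p$ covariance belongs to the whole coefficient vector.

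**Remark 2** Conditions C1 and C2 spell out what the original argument takes for granted: nonnegative weights, finite $\nu_j$ and an invertible $\Delta$. Continuity of $\Lambda$ is automatic in their model, where the variance is correctly specified. The substantive change is C3, which replaces $E(Y^4\mid\mathbf X=\mathbf x,U=u)<\infty$.

Theorem 1 is proved in the Appendix. The proof does not use Sect. 4.

## 4 Examples

### 4.1 Cases in which the tail condition holds

Since $M_L$ decreases in $L$, the Hölder and Markov inequalities give C3 whenever, for some $L_0\ge1$ and $\gamma>0$,

$$
E\big(M_{L_0}^{1+\gamma}+|\mathbf X|+|Y|\ \big|\ U=u\big)\quad\text{is bounded near }u_0 .
$$

Under C4, this covers the following cases.

(a) The covariates are bounded and $E(Y^4\mid U=u)$ is bounded near $u_0$, with any $g$ and $V$. Here $M_1\le C(1+Y^2)$.

(b) The model is logistic regression and $E(|\mathbf X|^3\mid U=u)$ is bounded near $u_0$. Here $M_1\le2|\mathbf X|^2$.

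(c) The model is log-linear Poisson regression, with Gaussian covariates independent of $U$. Here $E(M_1^2\mid U,\mathbf X)\le Ce^{C|\mathbf X|}$ near $u_0$.

C3 also follows from moment bounds of the kind used in the original proof. Suppose that $q_3=\partial q_2/\partial s$ exists. Suppose also that, for some $c,\gamma>0$, the variables

$$
|\mathbf X|+|Y|,\qquad |q_1(\eta,Y)\mathbf X|^{2+\gamma},\qquad q_2(\eta,Y)^2|\mathbf X|^4,\qquad R=|\mathbf X|^3\sup_{|s|\le c|\mathbf X|}|q_3(\eta+s,Y)|
$$

have bounded conditional means given $U=u$ near $u_0$. For $L\ge1/c$,

$$
M_L\le|\mathbf X|^2\{q_1(\eta,Y)^2+|q_2(\eta,Y)|\}+R/L,
$$

and the same two inequalities give C3. The first of the four bounds serves only to make the conditional laws tight. Zhao et al. (2016) use versions of the other three, without listing them, for Lyapunov's condition, the variance of the Hessian and the cubic remainder.

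### 4.2 A counterexample under the printed conditions

Take $p=m=1$, $u_0=0$, $b(u)=u^2$ and $h=1/\log n$. Let $U$ be uniform on $[-1,1]$, and let $K$ be its density. Given $U=u$, let $X=u^{-2}$ with probability $u^8$ and $X=1$ otherwise. Given $(U,X)$, let $Y$ be Poisson with mean $\exp(XU^2)\in[1,e]$. Use $g=\log$ and $V(\mu)=\mu$.

Then $E(Y^4\mid U,X)$ and $E(X^4\mid U)$ are bounded. The function $\Pi(u)=(1-u^8)e^{u^2}+eu^4$ is continuous and positive, and the same is true if the printed $\rho$ is used. All the conditions printed in Zhao et al. (2016) hold, as do all of ours except C3.

Suppose that (5) held, with any covariance matrix. Since $(nh)^{-1/2}=o(h^2)$, we would have $H\hat\xi(0)=h^2(1/3,0)^T+o_p(h^2)$. With probability tending to one, the fitted coefficient would then exceed $h^2/4$ throughout $[-h,h]$. The first equation in (3) would give

$$
\sum_{|U_i|\le h}X_iY_i\ \ge\ \sum_{|U_i|\le h}X_i\exp(h^2X_i/4).
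$$

The left side is $O_p(n)$. An observation satisfies both $|U_i|\le n^{-1/10}$ and $X_i=U_i^{-2}$ with probability $n^{-9/10}/9$, so the sample contains such an observation with probability tending to one. The right side is then at least $\exp\{n^{1/5}/(4\log^2n)\}$, a contradiction. Hence some hypothesis beyond the printed ones is unavoidable.

## 5 Comparisons with earlier proofs

The proof of Zhao et al. (2016) follows the pattern of Fan et al. (1995) and Cai et al. (2000). It expands the objective function to third order, bounds the cubic remainder and invokes the quadratic approximation lemma. It then makes a further expansion to find the mean of the score. None of these steps occurs below.

That lemma also requires a stochastically bounded normalized score. When the leading bias is nonzero, this means $nh^{2m+3}=O(1)$. Fan et al. (2009) impose this restriction explicitly in a related theorem, but it is not part of C6.

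The closest argument we know is that of Kristensen and Lee (2019, Theorems 2 and 3). It permits the full bandwidth range and is designed for dependent data and nonconcave criteria. The centring of the noise at the true parameter function is found there. Their argument proves consistency by identifying the maximizer of a limiting objective function. It then expands the score between the estimator and the Taylor polynomial, and again between the Taylor polynomial and the truth. In the present setting, identity (8) below replaces all three steps. Because the bias and the matrix in (8) carry the same weights, one limit serves for both.

| | Zhao et al. (2016) | Kristensen and Lee (2019) | This paper |
|---|---|---|---|
| Expansions of the criterion or score | two | two | one |
| Derivatives of the criterion used | three | two | two |
| Localization of the estimator | quadratic approximation lemma | separate consistency theorem | inequality (12) |

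The individual devices are classical. Integrated Hessians and localization to a ball were used for parametric generalized linear models by Fahrmeir and Kaufmann (1985), and Kuchibhotla (2018) localizes by a fixed-point theorem. Expanding about a parameter value in this way would leave the smoothing bias to a second expansion. The final calculation below is the familiar one for local least squares (Fan and Gijbels 1996). Our contribution is to arrange these devices so that one identity does all the work.

## 6 Concluding remarks

The local quasi-likelihood estimator is exactly a weighted least squares fit to the pseudo-responses $\eta_i+q_1(\eta_i,Y_i)/w_i$, with weights $K_h(U_i-u_0)w_i$. The factors $w_i$, defined in the Appendix, depend on the fit. Under C1–C6 they may be replaced by $\rho$ in the relevant averages, and the bias and variance then follow as in the linear model. Condition C3 cannot simply be omitted, although we do not claim that it is the weakest possible.

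## Appendix

### Proof of Theorem 1

Put $T_i=(U_i-u_0)/h$, $\mathbf Z_i=P(T_i)\otimes\mathbf X_i$ and $\eta_i=\mathbf X_i^T\boldsymbol b(U_i)$. Denote kernel averages by

$$
\langle a_i\rangle=\frac1{nh}\sum_{i=1}^nK(T_i)\,a_i .
$$

Only indices with $K(T_i)>0$ matter, and for them $T_i$ is bounded. For identically distributed terms, a change of variables gives

$$
E\langle a_i\rangle=\int K(t)\,E(a_1\mid U_1=u_0+ht)\,f_U(u_0+ht)\,dt.\tag{7}
$$

Bounds below hold for large $n$. Constants $C$ depend on neither $n$ nor $L$, while constants $C_L$ may depend on $L$.

**Step 1. An exact identity.** By Taylor's theorem, $\boldsymbol b(u)$ equals its Taylor polynomial of degree $m$ at $u_0$ plus $(u-u_0)^{m+1}\boldsymbol r(u)$. Here $\boldsymbol r$ is continuous at $u_0$ and $\boldsymbol r(u_0)=\boldsymbol b^{(m+1)}(u_0)/(m+1)!$.

Change variables to $\delta=H\{\zeta-\xi(u_0)\}$, and let $\ell(\delta)=Q(\zeta)/n$. The fitted predictor is $\Gamma_i^T\zeta=\eta_i+e_i(\delta)$, where

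$$
e_i(\delta)=\mathbf Z_i^T\delta-h^{m+1}T_i^{m+1}\mathbf X_i^T\boldsymbol r(U_i).
$$

By the fundamental theorem of calculus,

$$
q_1\{\eta_i+e_i(\delta),Y_i\}=q_1(\eta_i,Y_i)-w_i(\delta)e_i(\delta),\qquad w_i(\delta)=-\int_0^1q_2\{\eta_i+se_i(\delta),Y_i\}\,ds .
$$

Multiplying by $\mathbf Z_i$ and averaging gives

$$
\nabla\ell(\delta)=S_n+h^{m+1}D_n(\delta)-A_n(\delta)\,\delta,\tag{8}
$$

where

$$
S_n=\langle q_1(\eta_i,Y_i)\mathbf Z_i\rangle,\qquad D_n(\delta)=\langle w_i(\delta)T_i^{m+1}\mathbf Z_i\mathbf X_i^T\boldsymbol r(U_i)\rangle,\qquad A_n(\delta)=\langle w_i(\delta)\mathbf Z_i\mathbf Z_i^T\rangle .
$$

**Step 2. Limits of the three averages.** Define $\varepsilon_n>0$ by $\varepsilon_n^2=(nh)^{-1/2}+h^{m+1}$, so that $\varepsilon_n\to0$. We show that, uniformly on the ball $|\delta|\le\varepsilon_n$,

$$
A_n(\delta)\xrightarrow{P}\Delta,\qquad D_n(\delta)\xrightarrow{P}f_U(u_0)\,\boldsymbol\theta\otimes\Pi(u_0)\boldsymbol r(u_0),\tag{9}
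$$

and that

$$
\sqrt{nh}\,S_n\xrightarrow{D}N(0,\boldsymbol B).\tag{10}
$$

Fix $L$ with $\tau(L)<\infty$. Let $I_i=1(|\mathbf X_i|+|Y_i|\le L)$, and let $M_{L,i}$ be the value of $M_L$ at observation $i$. By (7), $E\langle M_{L,i}(1-I_i)\rangle\le C\tau(L)$.

Let $G_i=T_i^k\varphi(U_i)\mathbf X_i\mathbf X_i^T$, where $0\le k\le2m+1$ and $\varphi$ is either $1$ or a coordinate of $\boldsymbol r$. Then $|G_i|\le C|\mathbf X_i|^2$. Every entry of $A_n$ and $D_n$ is a finite sum of entries of averages $\langle w_iG_i\rangle$. So (9) follows once we show that these averages converge, uniformly on the ball, to $f_U(u_0)\theta_k\varphi(u_0)\Pi(u_0)$.

With $v_i=-q_2(\eta_i,Y_i)$, write

$$
\begin{aligned}
\langle w_iG_i\rangle={}&\langle(w_i-v_iI_i)G_i\rangle+\big\{\langle v_iI_iG_i\rangle-E\langle v_iI_iG_i\rangle\big\}\\
&-E\langle v_i(1-I_i)G_i\rangle+E\langle v_iG_i\rangle .
\end{aligned}\tag{11}
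$$

On the ball, $|e_i(\delta)|\le C\varepsilon_n|\mathbf X_i|\le|\mathbf X_i|/L$. Since $q_2$ is uniformly continuous on compact sets,

$$
|\mathbf X_i|^2\,|w_i(\delta)-v_iI_i|\le o(1)+M_{L,i}(1-I_i),
$$

where $o(1)$ is nonrandom and does not depend on $i$ or $\delta$. The four terms of (11) therefore behave as follows.

- The supremum over the ball of the norm of the first has mean at most $o(1)+C\tau(L)$.
- The second has mean square at most $C_L/(nh)$, because $v_iI_iG_i$ is bounded and $\nu_0<\infty$.
- The third has norm at most $C\tau(L)$.
- The fourth tends to $f_U(u_0)\theta_k\varphi(u_0)\Pi(u_0)$, by (4), (7) and C4.

Letting $n\to\infty$ and then $L\to\infty$ proves (9).

For (10), write $\sqrt{nh}\,S_n=\sum_i\chi_i$ with $\chi_i=(nh)^{-1/2}K(T_i)q_1(\eta_i,Y_i)\mathbf Z_i$. These vectors are independent and identically distributed, and they have mean exactly zero by (4). By the Lindeberg–Feller theorem (van der Vaart 1998, Proposition 2.27), it suffices that $nE\chi_1\chi_1^T\to\boldsymbol B$ and that $nE\{|\chi_1|^21(|\chi_1|>a)\}\to0$ for every $a>0$.

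The first requirement holds because

$$
nE\chi_1\chi_1^T=\int K^2(t)\,\{P(t)P(t)^T\}\otimes\Lambda(u_0+ht)\,f_U(u_0+ht)\,dt\to\boldsymbol B .
$$

When $I_1=1$, we have $|\chi_1|\le C_LK(T_1)/\sqrt{nh}$. Splitting according to $I_1$ gives

$$
nE\{|\chi_1|^21(|\chi_1|>a)\}\le CC_L^2\int K^2(t)\,1\{C_LK(t)>a\sqrt{nh}\}\,dt+C\tau(L).
$$

The integral tends to zero by dominated convergence. Letting $L\to\infty$ gives the second requirement and proves (10).

**Step 3. Solving the equation.** By C1 and C2, the smallest eigenvalue of $\Delta$ is positive; call it $2\lambda$. By (9), with probability tending to one, all eigenvalues of $A_n(\delta)$ are at least $\lambda$ throughout the ball. We work on this event.

The vectors $\mathbf Z_i$ with $K(T_i)>0$ then span $\mathbb R^{(m+1)p}$. By C5, the Hessian $\langle q_2\{\eta_i+e_i(\delta),Y_i\}\mathbf Z_i\mathbf Z_i^T\rangle$ of $\ell$ is negative definite everywhere. Thus any stationary point of $\ell$ is unique and is its global maximizer.

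Let $\hat\delta$ maximize $\ell$ over the closed ball. Moving from $\hat\delta$ towards the origin cannot increase $\ell$, so $\hat\delta^T\nabla\ell(\hat\delta)\ge0$. By (8),

$$
\lambda|\hat\delta|^2\le\hat\delta^TA_n(\hat\delta)\hat\delta\le|\hat\delta|\,\big|S_n+h^{m+1}D_n(\hat\delta)\big| .\tag{12}
$$

By (9) and (10), it follows that $|\hat\delta|=O_p(\varepsilon_n^2)=o_p(\varepsilon_n)$. With probability tending to one, $\hat\delta$ is therefore interior to the ball, and hence stationary. This proves the existence and uniqueness assertions, and (8) becomes

$$
H\big[\hat\xi(u_0)-\xi(u_0)\big]=\hat\delta=A_n(\hat\delta)^{-1}S_n+h^{m+1}A_n(\hat\delta)^{-1}D_n(\hat\delta).
$$

By (9), (10) and Slutsky's lemma, $\sqrt{nh}$ times the first term converges in distribution to $N(0,\Delta^{-1}\boldsymbol B\Delta^{-1})$. By (9), the second term equals $h^{m+1}\{\Theta^{-1}\boldsymbol\theta\otimes\boldsymbol r(u_0)+o_p(1)\}$. This is (5).

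If $m=1$ and $K$ is symmetric, then $\Theta=\operatorname{diag}(1,\theta_2)$, $\Theta^*=\operatorname{diag}(\nu_0,\nu_2)$ and $\boldsymbol\theta=(\theta_2,0)^T$. Substitution gives the stated covariance, and the first $p$ coordinates of (5) give (6). ∎
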